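\documentclass[11pt]{article}
\usepackage{times}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assum}{Assumption}

\newcommand{\rk}{\mathsf{d}}
\newcommand{\veps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ol}{\overline}
\newcommand{\flow}{\mathbf{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Est}{\mathrm{Est}}
\newcommand{\Cx}{C^{\mathbf{x}}}
\newcommand{\Ca}{C^{\mathbf{a}}}
\newcommand{\nmle}{n_{\mathrm{mle}}}
\newcommand{\nreg}{n_{\mathrm{reg}}}
\newcommand{\force}{\textsc{Force}}

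\title{Exploration in Low-Rank MDPs with Density Features:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a low-rank MDP, state occupancies are linear in the right factor of the transition kernel, known as the density features. Huang, Chen and Jiang (2023) proved that a learner who knows these features can estimate the occupancies of all policies in a class $\Pi$ to $\ell_1$ error $\veps$ from $\wt O(\rk^5K^2H^5\log(|\Pi|/\delta)/\veps^2)$ episodes, where $\rk$ is the rank, $K$ the number of actions and $H$ the horizon. We give a short proof of this guarantee, with a simpler algorithm and the better bound $O(\rk^3KH^3\log(4H|\Pi|/\delta)/\veps^2)$. After a change of basis due to Lewis, a sample average estimates any density in the span of the features with a \emph{pointwise} confidence band. The learner can therefore maintain true lower bounds on the occupancies, and a policy cover designed from lower bounds can only cover better than planned. The analysis is a single induction, and the only result it imports is Bernstein's inequality for vectors. The same estimator recovers the offline guarantee. Separately, we shorten the analysis of the original algorithm and of its representation learning variant.
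\end{abstract}

\section{Introduction}

Low-rank MDPs are a standard model for reinforcement learning (RL) in large state spaces. Most of their theory uses the left factor of the transition kernel, which represents value functions \citep{jin2020provably}, or learns both factors together \citep{agarwal2020flambe}. The right factor carries different information. It says which state distributions can occur, but says nothing about which actions produce them.

\citet{huang2023density}, henceforth HCJ, showed that the right factor and a policy class are enough for sample-efficient reward-free exploration. Their algorithm, \force, builds a policy cover one level at a time. Its difficulty is that the cover is designed from estimated occupancies, whereas the data come from the true ones. An $\ell_1$ error bound does not control the ratio of the two, and the obvious induction loses a factor of $\rk$ per level. HCJ resolve this with recursively clipped occupancies and two coupled error recursions. They also need maximum likelihood estimation (MLE) with optimistic covers, fast-rate regression over ratios of linear functions, a pseudo-dimension bound, a linearization step and barycentric spanners. We know of no other proof of their theorem, and ask:
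\begin{center}
\emph{Can exploration with density features be analyzed by sample averages and one induction?}
\end{center}
It can, if the estimates are kept below the truth at every state. Our contributions are as follows.
\begin{enumerate}[leftmargin=*]
\item \textbf{Offline:} Section~\ref{sec:offline} gives a linear density estimator whose error is bounded pointwise by a small multiple of a known function of total mass at most $\rk$. It replaces both MLE and regression, and yields HCJ's offline guarantee in a few lines.
\item \textbf{Online:} Section~\ref{sec:online} contains the main result, Theorem~\ref{thm:online}. It attains the guarantee of HCJ's theorem ``Online $d^\pi$ estimation'' under the same hypotheses, with a bound smaller by a factor of $\rk^2KH^2$. It uses none of the devices listed above. The whole proof is in Appendices~\ref{app:band} and~\ref{app:online}.
\item \textbf{The original algorithm:} HCJ state their theorem for \force, whereas Theorem~\ref{thm:online} uses a different algorithm. Section~\ref{sec:repr} gives a separate short proof of their episode bound for \force{} itself, with known or learned features. The main result does not depend on it.
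\end{enumerate}
The change of basis is due to \citet{lewis1978}, and our exploration objective is a weighted form of the tabular one of \citet{li2024minimax}. Appendix~\ref{app:related} discusses these and other sources.

\section{Preliminaries}

\paragraph{Markov decision processes (MDPs)}
We use the setting of HCJ. There is a measurable state space $\Xcal$, a set $\Acal$ of $K$ actions, a horizon $H$, transition densities $P_h(x'|x,a)$ for $h\in[H]:=\{0,\dots,H-1\}$, and a known initial density $d_0$. The occupancy $d_h^\pi$ is the density of the state $x_h$ under a Markov policy $\pi$. It satisfies $d_0^\pi=d_0$ and $d^\pi_{h+1}=\flow_h^\pi d_h^\pi$, where
\[
(\flow_h^\pi f)(x'):=\sum_{a}\int P_h(x'|x,a)\,\pi_h(a|x)\,f(x)\,\mathrm{d}x .
\]
The operator $\flow_h^\pi$ is linear and preserves order and integrals.

\paragraph{Low-rank MDPs}
The following is HCJ's assumption without its numerical norm bounds.
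\begin{assum}[Low-rank MDP]\label{assum:lowrank}
For each $h$ there are a bounded $\phi_h^*:\Xcal\times\Acal\to\RR^{\rk}$ and an integrable $\mu_h^*:\Xcal\to\RR^{\rk}$ with $P_h(x'|x,a)=\langle\phi_h^*(x,a),\mu_h^*(x')\rangle$.
\end{assum}
Let $V_0$ be the span of $d_0$, and let $V_{h+1}\subset L^1$ be the span of the coordinates of $\mu_h^*$. Then $1\le\dim V_h\le\rk$, and $\flow_h^\pi$ maps $L^1$ into $V_{h+1}$. Under any policy, Markov or not, $x_{h+1}$ has density $\langle\EE\,\phi_h^*(x_h,a_h),\mu_h^*\rangle\in V_{h+1}$.

\paragraph{Notation}
Densities and integrals refer to a fixed $\sigma$-finite measure on $\Xcal$, and relations between functions hold almost everywhere. We write $f_+=\max(f,0)$, $a\wedge b=\min(a,b)$ and $0/0=0$. The norm $\|\cdot\|_1$ is that of $L^1$, and $\|\cdot\|_2$ is the Euclidean norm of a vector. Throughout, $\veps,\delta\in(0,1)$.

\paragraph{Learning setups}
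The learner never knows $\phi^*$. Except in Section~\ref{sec:repr}, it knows $\mu^*$, and hence the spaces $V_h$. In the online setup it is given a finite class $\Pi$ of Markov policies and collects episodes. With probability at least $1-\delta$, its output must satisfy $\|\wh d_h^\pi-d_h^\pi\|_1\le\veps$ for all $h\in[H]$ and $\pi\in\Pi$. No reachability condition is assumed.

\section{Off-policy occupancy estimation}\label{sec:offline}

This section builds the estimator used by the online algorithm, and then applies it to offline data. Proofs are in Appendix~\ref{app:offline}.

\subsection{Pointwise confidence bands}

On a space of $\rk$ states, a histogram is accurate at every state, and an error of $t$ per state adds up to $t\rk$. Every $\rk$-dimensional subspace of $L^1$ behaves in the same way once its basis is chosen well.

\begin{lemma}[\citealp{lewis1978}]\label{lem:lewis}
Every subspace $V\subset L^1$ of finite dimension $r\ge1$ has a basis $\psi=(\psi_1,\dots,\psi_r)^\top$ for which $m(x):=\|\psi(x)\|_2$ and $g:=\psi/m$ satisfy $\int g\psi^\top=I_r$. Consequently $\int m=r$, and every $f\in V$ satisfies
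\[
\textstyle f=\langle\psi,\int gf\rangle\qquad\text{and}\qquad |f|\le\|f\|_1\,m .
\]
\end{lemma}

From now on, $\psi_h,m_h,g_h$ denote these objects for $V_h$. They depend only on the known features and $d_0$. The coefficients of $f$ are integrals of the bounded function $g_h$, so we can estimate them by averaging. Say that a random pair $(W,Y)\in[0,\infty)\times\Xcal$ \emph{represents} $f$ if $\EE[Wu(Y)]=\int uf$ for all bounded measurable $u$. Given $n$ independent copies of the pair, define
\[
\Est_h(W,Y):=\Big\langle\psi_h,\ \frac1n\sum_{i=1}^nW_i\,g_h(Y_i)\Big\rangle\in V_h .
\]

\begin{lemma}[Confidence band]\label{lem:band}
Suppose $(W,Y)$ represents $f\in V_h$, with $W\le b$ and $\EE W^2\le v$. For $t>0$, with probability at least $1-2\exp\big(-nt^2/(2v+2bt)\big)$, the estimate $\wh f=\Est_h(W,Y)$ satisfies
\[
|\wh f-f|\le t\,m_h\qquad\text{and}\qquad\|\wh f-f\|_1\le t\sqrt{\rk}.
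\]
\end{lemma}

We use two kinds of pairs. Consider a transition $(x,a,x')$ at level $h$, with $x\sim q\in V_h$ and $a\sim\pi_h^D(\cdot|x)$. Let $w\ge0$ be bounded, and let $\pi_h$ vanish wherever $\pi_h^D$ does. By the definition of $\flow^\pi_h$,
\begin{equation}\label{eq:rep}
(1,x)\ \text{represents}\ q,\qquad
\Big(w(x)\frac{\pi_h(a|x)}{\pi_h^D(a|x)},\ x'\Big)\ \text{represents}\ \flow_h^\pi(wq)\in V_{h+1}.
\end{equation}

\subsection{Arbitrary offline data}

The offline result is not needed for Section~\ref{sec:online}, but it is a direct application of Lemma~\ref{lem:band}. The data model and the target are those of HCJ.

\begin{assum}[Offline data]\label{assum:data}
Given $\Dcal_0,\dots,\Dcal_{h-1}$, the batch $\Dcal_h$ consists of $2n$ i.i.d.\ transitions at level $h$. The state comes from an arbitrary roll-in policy and has density $d_h^D$. The action comes from a known Markov rule $\pi_h^D$.
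\end{assum}

For a policy $\pi$ and positive thresholds $\Cx_h,\Ca_h$, put $\ol\pi_h=\pi_h\wedge\Ca_h\pi_h^D$. The definition of $\flow_h^\pi$ and Eq.~\eqref{eq:rep} also apply to this unnormalized policy. The \emph{recursively clipped occupancy} is given by $\ol d_0^\pi=d_0$ and $\ol d_{h+1}^\pi=\flow_h^{\ol\pi}(\ol d_h^\pi\wedge\Cx_hd_h^D)$. To estimate it, start from $\wh d_0^\pi=d_0$ and compute
\begin{equation}\label{eq:offline}
\wh q=\Est_h(1,x)_+,\qquad
w=\frac{\wh d_h^\pi\wedge\Cx_h\wh q}{\wh q},\qquad
\wh d_{h+1}^\pi=\Est_{h+1}\Big(w(x)\frac{\ol\pi_h(a|x)}{\pi_h^D(a|x)},\,x'\Big)_+ .
\end{equation}
Here $\wh q$ uses the first half of $\Dcal_h$, and $\wh d_{h+1}^\pi$ uses the second.

\begin{theorem}[Offline estimation]\label{thm:offline}
Suppose Assumptions~\ref{assum:lowrank} and~\ref{assum:data} hold. Let $S=\max(1,\sum_h\Cx_h\Ca_h)$ and $n\ge36\,\rk S^2\log(4H/\delta)/\veps^2$. With probability at least $1-\delta$, the estimates in Eq.~\eqref{eq:offline} satisfy $\|\wh d_h^\pi-\ol d_h^\pi\|_1\le\veps$ for all $h\in[H]$.
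\end{theorem}

\section{Online policy cover construction}\label{sec:online}

Algorithm~\ref{alg:online} keeps the outline of \force. At each level it chooses a mixture $p\in\Delta(\Pi)$, rolls in with a policy drawn from $p$, takes a uniform action, and reweights the data for each $\pi\in\Pi$. The new feature is that every estimate errs in a known direction. Occupancies are rounded down and the data density is rounded up, so reweighting never creates mass that the target policy does not have. We write $\wh d_h^{\,p}:=\sum_\pi p(\pi)\wh d_h^\pi$.

\begin{algorithm}[t]
\caption{Exploration with occupancy lower bounds}\label{alg:online}
\begin{algorithmic}[1]
\REQUIRE policy class $\Pi$, density features $\mu^*$, band width $\eta$, batch sizes $n_1,n_2$.
\STATE Set $\wh d_0^\pi=d_0$ for all $\pi\in\Pi$.
\FOR{$h=0,\dots,H-2$}
\STATE Choose $p\in\Delta(\Pi)$ to maximize $\int m_h\log\big(\eta+\wh d_h^{\,p}/m_h\big)$.
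\STATE Collect $n_1+n_2$ independent transitions $(x,a,x')$ at level $h$, rolling in with $\pi\sim p$ and drawing $a$ uniformly.
\STATE From the first $n_1$ transitions, compute $\ol q=\Est_h(1,x)_++2\eta m_h$.
\STATE For each $\pi\in\Pi$, put $w^\pi=\wh d_h^\pi/\ol q$. From the other $n_2$ transitions, compute
\[
\wh d_{h+1}^\pi=\Big(\Est_{h+1}\big(K\pi_h(a|x)\,w^\pi(x),\,x'\big)-\eta\,m_{h+1}\Big)_+ .
\]
\ENDFOR
\ENSURE $\{\wh d_h^\pi\}_{h\in[H],\pi\in\Pi}$.
\end{algorithmic}
\end{algorithm}

All we need from the mixture is its first-order optimality condition.

\begin{lemma}[Coverage]\label{lem:cover}
At each level $h$ of Algorithm~\ref{alg:online}, a maximizer $p$ exists, and for all $\pi\in\Pi$,
\[
\int m_h\,\frac{\wh d_h^\pi}{\wh d_h^{\,p}+\eta m_h}\le\rk .
\]
\end{lemma}

\subsection{Why the errors only add up}

Lemma~\ref{lem:cover} concerns the planned data density $\wh d_h^{\,p}$, while the actual one is $q=\sum_\pi p(\pi)d_h^\pi$. This mismatch is the source of error exponentiation in HCJ's analysis. With lower bounds it costs nothing: we have $q\ge\wh d_h^{\,p}$, and a larger denominator only helps. Hence $\int m_hw^\pi\le\rk$, \emph{however much mass the estimates have already lost}.

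This inequality controls both the variance of the weights and their bias. Rounding $q$ up loses mass at most $3\rk\eta$, and rounding the next occupancy down loses at most $2\rk\eta$. For a lower bound on a density, the $\ell_1$ error equals the lost mass, so it grows by at most $5\rk\eta$ per level. Appendix~\ref{app:online} gives the details.

\begin{theorem}[Online estimation]\label{thm:online}
Suppose Assumption~\ref{assum:lowrank} holds and $\mu^*$ is known. Run Algorithm~\ref{alg:online} with
\[
\eta=\frac{\veps}{5\rk H},\qquad
n_1=\Big\lceil\frac{4\log(4H/\delta)}{\eta^2}\Big\rceil,\qquad
n_2=\Big\lceil\frac{4\rk K\log(4H|\Pi|/\delta)}{\eta^2}\Big\rceil .
\]
With probability at least $1-\delta$,
\[
0\le\wh d_h^\pi\le d_h^\pi\quad\text{and}\quad\|\wh d_h^\pi-d_h^\pi\|_1\le\veps\qquad\text{for all }h\in[H],\ \pi\in\Pi .
\]
The number of episodes is $(H-1)(n_1+n_2)=O\big(\rk^3KH^3\log(4H|\Pi|/\delta)/\veps^2\big)$.
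\end{theorem}

The bound hides no logarithms and does not depend on the norms of the features. The sizes $n_1$ and $n_2$ are at most of the order of the corresponding sizes $\nmle$ and $\nreg$ in HCJ's theorem.

\paragraph{Policy optimization}
For any rewards $R_h(x,a)\in[0,1]$, let $v^\pi$ be the expected return and $\wh v^\pi$ its plug-in estimate from $\{\wh d_h^\pi\}$. On the event of Theorem~\ref{thm:online}, $v^\pi-H\veps\le\wh v^\pi\le v^\pi$, so the maximizer of $\wh v^\pi$ is $H\veps$-optimal in $\Pi$. Rescaling $\veps$ gives reward-free learning from $O(\rk^3KH^5\log(4H|\Pi|/\delta)/\veps^2)$ episodes, compared with $\wt O(\rk^5K^2H^7\log(|\Pi|/\delta)/\veps^2)$ in HCJ.

\paragraph{Computation}
Like \force, Algorithm~\ref{alg:online} deploys one mixture per level and enumerates $\Pi$, so the guarantee is statistical. Its mixtures may contain more than $\rk$ policies.

\section{The original algorithm and representation learning}\label{sec:repr}

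HCJ also consider a learner who only knows finite classes $\Upsilon_h\ni\mu_h^*$, which we take to have at most $M$ elements each. Our band requires $V_h$ to be known, so Theorem~\ref{thm:online} does not cover this case. Counting lost mass still shortens the analysis of their algorithms. Clipping only removes mass, so their estimates are \emph{nearly} lower bounds, and can be compared with $d_h^\pi$ without introducing clipped occupancies. Appendix~\ref{app:repr} recalls the algorithms and proves the following.

\begin{theorem}[HCJ's algorithms]\label{thm:force}
Suppose Assumption~\ref{assum:lowrank} holds with $\|\phi_h^*(\cdot)\|_\infty\le1$, and all candidate features are integrable. Run \force{} (for $M=1$) or its representation learning variant with suitable
\[
\nmle=\wt O\big(\rk^5K^2H^4\log(M/\delta)/\veps^2\big),\qquad
\nreg=\wt O\big(\rk^5K^2H^4\log(M|\Pi|/\delta)/\veps^2\big).
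\]
With probability at least $1-\delta$, $\|\wh d_h^\pi-d_h^\pi\|_1\le\veps$ for all $h\in[H]$ and $\pi\in\Pi$. The number of episodes is $\wt O(\rk^5K^2H^5\log(M|\Pi|/\delta)/\veps^2)$.
\end{theorem}

The episode count is that of HCJ, but two details differ from their text. First, we take the fitted weights to be nonnegative, as their regression lemma also requires. Second, they state $\nmle$ with $\rk^3$ in place of $\rk^5$, and we do not prove that split of the samples for \force. Their argument also gives $\rk^5$: it multiplies an MLE term of order $\rk^{3/2}$ by $4\rk$, but records the product as order $\rk^{3/2}$. The total is unaffected.

\section{Conclusion}

Known density features give pointwise confidence bands, and pointwise lower bounds make a policy cover valid regardless of earlier errors. This reduces reward-free exploration to a count of lost mass. We do not know whether the rate of Theorem~\ref{thm:online} is optimal, or whether it can be reached when the features must be learned.

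\begin{thebibliography}{99}\small

\bibitem[Agarwal et~al.(2020)]{agarwal2020flambe}
A.~Agarwal, S.~Kakade, A.~Krishnamurthy and W.~Sun. FLAMBE: Structural complexity and representation learning of low rank MDPs. \emph{NeurIPS}, 2020.

\bibitem[Amortila et~al.(2024)]{amortila2024}
P.~Amortila, D.~J. Foster and A.~Krishnamurthy. Scalable online exploration via coverability. \emph{ICML}, 2024. arXiv:2403.06571.

\bibitem[Awerbuch and Kleinberg(2008)]{awerbuch2008}
B.~Awerbuch and R.~Kleinberg. Online linear optimization and adaptive routing. \emph{Journal of Computer and System Sciences}, 74(1), 2008.

\bibitem[Cohen and Peng(2015)]{cohen2015}
M.~B. Cohen and R.~Peng. $\ell_p$ row sampling by Lewis weights. \emph{STOC}, 2015.

\bibitem[Gy\"orfi et~al.(2002)]{gyorfi2002}
L.~Gy\"orfi, M.~Kohler, A.~Krzy\.zak and H.~Walk. \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer, 2002.

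\bibitem[Huang et~al.(2023)]{huang2023density}
A.~Huang, J.~Chen and N.~Jiang. Reinforcement learning in low-rank MDPs with density features. \emph{ICML}, 2023. arXiv:2302.02252.

\bibitem[Huang and Jiang(2024)]{huang2024pg}
A.~Huang and N.~Jiang. Occupancy-based policy gradient: Estimation, convergence, and optimality. \emph{NeurIPS}, 2024.

\bibitem[Huang and Cheng(2026)]{huang2026pac}
R.~Huang and J.~Cheng. Near-optimal PAC learning for low-rank MDPs. arXiv:2612.28975, 2026.

\bibitem[Jin et~al.(2020a)]{jin2020adversarial}
C.~Jin, T.~Jin, H.~Luo, S.~Sra and T.~Yu. Learning adversarial Markov decision processes with bandit feedback and unknown transition. \emph{ICML}, 2020.

\bibitem[Jin et~al.(2020b)]{jin2020provably}
C.~Jin, Z.~Yang, Z.~Wang and M.~I. Jordan. Provably efficient reinforcement learning with linear function approximation. \emph{COLT}, 2020.

\bibitem[Kiefer and Wolfowitz(1960)]{kiefer1960}
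J.~Kiefer and J.~Wolfowitz. The equivalence of two extremum problems. \emph{Canadian Journal of Mathematics}, 12, 1960.

\bibitem[Lewis(1978)]{lewis1978}
D.~R. Lewis. Finite dimensional subspaces of $L_p$. \emph{Studia Mathematica}, 63, 1978.

\bibitem[Li et~al.(2024)]{li2024minimax}
G.~Li, Y.~Yan, Y.~Chen and J.~Fan. Minimax-optimal reward-agnostic exploration in reinforcement learning. \emph{COLT}, 2024. arXiv:2304.07278.

\bibitem[Mhammedi et~al.(2023)]{mhammedi2023}
Z.~Mhammedi, A.~Block, D.~J. Foster and A.~Rakhlin. Efficient model-free exploration in low-rank MDPs. \emph{NeurIPS}, 2023. arXiv:2307.03997.

\bibitem[Pinelis(1994)]{pinelis1994}
I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability}, 22(4), 1994. arXiv:1208.2200.

\bibitem[van~de Geer(2000)]{geer2000}
S.~van~de Geer. \emph{Empirical Processes in M-Estimation}. Cambridge University Press, 2000.

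\bibitem[van~der Laan and Kallus(2026)]{laan2026}
L.~van~der Laan and N.~Kallus. Fitted occupancy-ratio evaluation without Bellman completeness. arXiv:2607.05375, 2026.

\end{thebibliography}

\appendix

\section{Related works}\label{app:related}

The closest work is HCJ. From it we take the problem, the level-by-level scheme with a final uniform action, the sample splitting, and the forward propagation of importance weights. We also take the idea of an occupancy lower bound whose error is missing mass. Their lower bound is an object of the analysis, which the learner can only approximate in $\ell_1$. Ours is the learner's own estimate, and this removes the second error recursion.

A second line of work designs exploration policies from occupancies. For tabular MDPs, \citet{li2024minimax} estimate occupancies level by level and maximize the sum of their regularized logarithms. Our objective is theirs, on states, with counting measure replaced by $m_h$. Lemma~\ref{lem:cover} is the usual optimality argument of experimental design \citep{kiefer1960}. \citet{amortila2024} develop related average-case coverage objectives for large state spaces. Dividing by an upper confidence bound on an occupancy, so that importance weighting is biased downward, appears for tabular MDPs in \citet{jin2020adversarial}.

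The basis in Lemma~\ref{lem:lewis} and its determinant proof are classical, and are known in algorithms through Lewis weights \citep{cohen2015}. In that basis, $\Est_h$ is the ordinary orthogonal series estimator for the inner product $\int f_1f_2/m_h$. Our contribution is the observation that its pointwise band carries the tabular ideas above over to density features.

Lastly, later work addresses neighboring problems. \citet{huang2024pg} develop occupancy-based policy gradients, and \citet{laan2026} fit occupancy ratios offline without completeness assumptions. \citet{mhammedi2023} explore low-rank MDPs given a class containing $\phi^*$, and \citet{huang2026pac} obtain near-optimal rates given a finite class containing the whole kernel. Neither class is available in the present setting.

\section{Off-policy occupancy estimation proofs (Section~\ref{sec:offline})}\label{app:offline}

\subsection{Proof of the confidence band}\label{app:band}

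\begin{proof}[Proof of Lemma~\ref{lem:lewis}]
Take any basis $\beta$ of $V$, and maximize $\log|\det A|-\int\|A\beta\|_2$ over invertible $r\times r$ matrices. The integral is a norm of $A$, so the objective tends to $-\infty$ as $\|A\|\to\infty$ or $\det A\to0$. Hence a maximizer $A$ exists. Put $\psi=A\beta$.

For any matrix $B$, replace $A$ by $(I+tB)A$ and differentiate at $t=0$. The difference quotients are dominated by $\|B\|_{\mathrm{op}}\,m$, and we obtain $\operatorname{tr}B=\int\langle g,B\psi\rangle$. Thus $\int g\psi^\top=I_r$, and taking the trace gives $\int m=r$. If $f=\langle\psi,z\rangle$, then $\int gf=z$. Since $\|g\|_2\le1$, we have $\|z\|_2\le\|f\|_1$ and $|f|\le\|f\|_1m$.
\end{proof}

We use Bernstein's inequality for vectors. If $\xi_1,\dots,\xi_n$ are i.i.d.\ centered Euclidean vectors with $\|\xi_i\|_2\le c$ and $\EE\|\xi_i\|_2^2\le v$, then
\begin{equation}\label{eq:bernstein}
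\Pr\Big(\Big\|\frac1n\sum_i\xi_i\Big\|_2\ge t\Big)\le2\exp\Big(-\frac{nt^2}{2v+2ct/3}\Big).
\end{equation}
This is \citet[Theorem 3.4]{pinelis1994}, weakened by $(1+u)\log(1+u)-u\ge u^2/(2+2u/3)$.

\begin{proof}[Proof of Lemma~\ref{lem:band}]
The vectors $\xi_i=W_ig_h(Y_i)-\int g_hf$ are centered, with $\|\xi_i\|_2\le2b$ and $\EE\|\xi_i\|_2^2\le v$. By Eq.~\eqref{eq:bernstein}, their average $z$ satisfies $\|z\|_2\le t$ with the stated probability. By Lemma~\ref{lem:lewis}, $\wh f-f=\langle\psi_h,z\rangle$, so $|\wh f-f|\le tm_h$. By Cauchy--Schwarz, also $\|\wh f-f\|_1^2\le\int m_h\cdot\int\langle\psi_h,z\rangle^2/m_h\le\rk\|z\|_2^2$.
\end{proof}

\subsection{Proof of offline estimation}

\begin{proof}[Proof of Theorem~\ref{thm:offline}]
Let $\gamma=\veps/(3S)$. Fix $h$ and write $q=d_h^D$. The two pairs in Eq.~\eqref{eq:offline} have weights at most $b=1$ and $b=\Cx_h\Ca_h$. Apply Lemma~\ref{lem:band} to each, conditionally on all preceding data, with $v=b^2$ and $t=b\gamma/\sqrt{\rk}$. Each application fails with probability at most $\delta/(2H)$. Taking positive parts does not increase the distance to a nonnegative function. So with probability at least $1-\delta$, at every level,
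\[
\|\wh q-q\|_1\le\gamma,\qquad\|\wh d_{h+1}^\pi-\flow_h^{\ol\pi}(wq)\|_1\le\Cx_h\Ca_h\gamma .
\]
Since $0\le w\le\Cx_h$ and $w\wh q=\wh d_h^\pi\wedge\Cx_h\wh q$, we have $\|wq-\ol d_h^\pi\wedge\Cx_hq\|_1\le\|\wh d_h^\pi-\ol d_h^\pi\|_1+2\Cx_h\gamma$. The operator $\flow_h^{\ol\pi}$ has norm at most $1\wedge\Ca_h$ on $L^1$, so
\[
\|\wh d_{h+1}^\pi-\ol d_{h+1}^\pi\|_1\le\|\wh d_h^\pi-\ol d_h^\pi\|_1+3\Cx_h\Ca_h\gamma .
\]
Summing over levels bounds the error by $3S\gamma=\veps$.
\end{proof}

\section{Online policy cover construction proofs (Section~\ref{sec:online})}\label{app:online}

All functions at level $h$ vanish where $m_h$ does, so we work on $\{m_h>0\}$.

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
By construction, each $\wh d_h^\pi/m_h$ is nonnegative and bounded. The objective is therefore continuous on the simplex and can be differentiated under the integral. At a maximizer $p$, its derivative toward the point mass at $\pi$ is nonpositive. This says that
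\[
\int m_h\frac{\wh d_h^\pi}{\wh d_h^{\,p}+\eta m_h}\le\int m_h\frac{\wh d_h^{\,p}}{\wh d_h^{\,p}+\eta m_h}\le\int m_h\le\rk.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
We show by induction on $h$ that, with probability at least $1-h\delta/H$, the following holds at all levels up to $h$:
\begin{equation}\label{eq:inv}
0\le\wh d_h^\pi\le d_h^\pi\quad\text{and}\quad\int\wh d_h^\pi\ge1-5h\rk\eta\qquad\text{for all }\pi\in\Pi .
\end{equation}
This suffices, because then $\|\wh d_h^\pi-d_h^\pi\|_1=1-\int\wh d_h^\pi\le\veps$. The case $h=0$ is trivial. Condition on the data before level $h$, and suppose Eq.~\eqref{eq:inv} holds. Write $m=m_h$, and let $q=\sum_\pi p(\pi)d_h^\pi\in V_h$ be the density of the sampled states. Eq.~\eqref{eq:inv} gives $q\ge\wh d_h^{\,p}$, and with Lemma~\ref{lem:lewis} it gives $\wh d_h^\pi\le d_h^\pi\le m$.

\medskip\noindent\textbf{The weights.}
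Apply Lemma~\ref{lem:band} to the first batch with $b=v=1$ and $t=\eta$. Except with probability $2e^{-n_1\eta^2/4}\le\delta/(2H)$,
\begin{equation}\label{eq:qbar}
q+\eta m\le\ol q\le q+3\eta m .
\end{equation}
Condition on a first batch for which this holds. Then $\ol q\ge\wh d_h^{\,p}+\eta m$, so $w^\pi=\wh d_h^\pi/\ol q$ satisfies
\begin{equation}\label{eq:w}
w^\pi q\le\wh d_h^\pi\le m,\qquad w^\pi\le1/\eta,\qquad\int w^\pi m\le\rk ,
\end{equation}
where the last inequality follows from Lemma~\ref{lem:cover}.

\medskip\noindent\textbf{The lower bound.}
Let $W=K\pi_h(a|x)w^\pi(x)$. By Eq.~\eqref{eq:rep}, $(W,x')$ represents $f^\pi:=\flow_h^\pi(w^\pi q)\in V_{h+1}$. Since $0\le w^\pi q\le d_h^\pi$, we have $0\le f^\pi\le d_{h+1}^\pi$. By Eq.~\eqref{eq:w},
\[
W\le K/\eta,\qquad\EE W^2\le K\int(w^\pi)^2q\le K\int w^\pi m\le\rk K .
\]
Apply Lemma~\ref{lem:band} to the second batch with $t=\eta$, for each $\pi$. Except with probability $2|\Pi|e^{-n_2\eta^2/(4\rk K)}\le\delta/(2H)$, every estimate is within $\eta m_{h+1}$ of its $f^\pi$. Hence
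\[
f^\pi-2\eta m_{h+1}\le\wh d_{h+1}^\pi\le f^\pi\le d_{h+1}^\pi .
\]

\medskip\noindent\textbf{The lost mass.}
We have $\int f^\pi=\int w^\pi q$. Using Eqs.~\eqref{eq:qbar} and~\eqref{eq:w},
\[
\int\wh d_{h+1}^\pi\ \ge\ \int w^\pi q-2\rk\eta\ \ge\ \int w^\pi\ol q-3\eta\int w^\pi m-2\rk\eta\ \ge\ \int\wh d_h^\pi-5\rk\eta .
\]
Thus Eq.~\eqref{eq:inv} holds at level $h+1$, except with conditional probability $\delta/H$.
\end{proof}

\section{Proof for the original algorithms (Section~\ref{sec:repr})}\label{app:repr}

Call the span of a feature in $\Upsilon_{h-1}$ a \emph{candidate space} at level $h$. At level $0$ the only candidate is $V_0$, and $\wh d_0^\pi=\wh q=d_0$. HCJ's algorithms pass from level $h$ to level $h+1$ as follows.
\begin{enumerate}[leftmargin=*]
\item Choose the candidate space that minimizes the largest $\ell_1$ distance to the estimates $\wh d_h^\pi$, and let $\wt d_h^\pi$ be nearest points in it. Choose a barycentric spanner $\pi^1,\dots,\pi^{\rk}\in\Pi$ \citep{awerbuch2008}, with repetitions if needed. This means that each $\wt d_h^\pi$ is a combination of the $\wt d_h^{\pi^i}$ with coefficients in $[-1,1]$. A maximum-volume basis of their span has this property, by Cramer's rule.
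\item Sample transitions with $x\sim q=\frac1{\rk}\sum_id_h^{\pi^i}$ and uniform $a$. Let $q'$ be the density of $x'$. From $\nmle$ transitions, fit $\wh q$ and $\wh q'$ by MLE over densities $\langle\mu,\theta\rangle$, with $\mu$ a candidate feature and $\|\theta\|_\infty\le1$. These classes contain $q$ and $q'$.
\item Put $u^\pi=(\wh d_h^\pi\wedge\rk\wh q)/\wh q$. From $\nreg$ other transitions, fit $\wh w^\pi(x')$ to $K\pi_h(a|x)u^\pi(x)$ by least squares, over $[0,\rk K]$-valued ratios of two functions in a common candidate space. Set $\wh d_{h+1}^\pi=\wh w^\pi\wh q'$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:force}]
The first two steps are standard estimates, applied conditionally on the preceding data. The last step condenses HCJ's two-recursion argument.

\medskip\noindent\textbf{Maximum likelihood.}
We use the classical bracketing argument \citep[see][]{geer2000}. Let $n=\nmle$ and $\tau=1/(2\rk n^2)$. By Lemma~\ref{lem:lewis}, a density in a candidate space is $\langle\psi,z\rangle$ with $\|z\|_2\le1$. Let $z'$ range over a $\tau$-net of the unit ball. This gives $N\le M(3/\tau)^{\rk}$ functions $F=(\langle\psi,z'\rangle+\tau m)_+$, one of which satisfies $F\ge\wh q$ and $\|F-\wh q\|_1\le n^{-2}$. By Markov's inequality and a union bound, with probability at least $1-\delta'$ all of them satisfy
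\[
\textstyle\prod_i\sqrt{F(x_i)/q(x_i)}\le(N/\delta')\big(\int\sqrt{Fq}\big)^n .
\]
For the $F$ just chosen, the left side is at least $1$ because $\wh q$ maximizes the likelihood. Also $\int\sqrt{Fq}\le\int\sqrt{\wh qq}+1/n\le1-\|\wh q-q\|_1^2/8+1/n$. Hence $\|\wh q-q\|_1^2\le8\log(eN/\delta')/n$. The same holds for $\wh q'$.

\medskip\noindent\textbf{Least squares.}
We use the following consequence of \citet[Theorems 9.4 and 11.4]{gyorfi2002}. Let the response lie in $[0,B]$, and let its regression function belong to a union of $M$ classes of $[0,B]$-valued functions of pseudo-dimension at most $D$. With probability at least $1-\delta'$, least squares over the union on $n\ge2$ i.i.d.\ samples has squared $L^2$ error $O(B^2(D\log n+\log(M/\delta'))/n)$.

Here $B=\rk K$. By Eq.~\eqref{eq:rep}, the regression function is $f^\pi/q'$ with $f^\pi=\flow_h^\pi(u^\pi q)$. It belongs to the class because $f^\pi,q'\in V_{h+1}$. Whether a ratio $f_1(x)/f_2(x)$ exceeds $s$ is determined by the signs of $f_1(x)-sf_2(x)$, $f_2(x)$ and $s$. These are three linear functions of $(\mu(x),s\mu(x),s)\in\RR^{2\rk+1}$, so $D=O(\rk)$ by Sauer's lemma.

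Now $\|\wh d_{h+1}^\pi-f^\pi\|_1\le\rk K\|\wh q'-q'\|_1+\|\wh w^\pi-f^\pi/q'\|_{L^2(q')}$, and $\|u^\pi q-\wh d_h^\pi\wedge\rk q\|_1\le2\rk\|\wh q-q\|_1$. Take a union bound over levels, and for least squares also over $\Pi$. With the stated sample sizes, with probability at least $1-\delta$, for all $h$ and $\pi$,
\begin{equation}\label{eq:step}
\|\wh d_{h+1}^\pi-f^\pi\|_1+\|f^\pi-\flow_h^\pi(\wh d_h^\pi\wedge\rk q)\|_1\le\gamma:=\frac{\veps}{5\rk H^2}.
\end{equation}

\medskip\noindent\textbf{The lost mass.}
Clipping only lowers a function, and $\int(\flow_h^\pi f)_+\le\int f_+$ for all $f\in L^1$. So Eq.~\eqref{eq:step} gives $\int(\wh d_h^\pi-d_h^\pi)_+\le h\gamma$ by induction. It also puts every $\wh d_h^\pi$ within $\gamma$ of the candidate space $V_h$, so $\|\wt d_h^\pi-\wh d_h^\pi\|_1\le\gamma$. The spanner property and nonnegativity of the estimates give
\[
\wh d_h^\pi-\rk q\ \le\ |\wh d_h^\pi-\wt d_h^\pi|+\sum_{i=1}^{\rk}\Big(|\wt d_h^{\pi^i}-\wh d_h^{\pi^i}|+(\wh d_h^{\pi^i}-d_h^{\pi^i})_+\Big).
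\]
Clipping therefore removes mass at most $(1+\rk+\rk h)\gamma\le2\rk H\gamma$. By Eq.~\eqref{eq:step}, $\int\wh d_{h+1}^\pi\ge\int\wh d_h^\pi-3\rk H\gamma$. Finally,
\[
\|\wh d_h^\pi-d_h^\pi\|_1=2\int(\wh d_h^\pi-d_h^\pi)_++1-\int\wh d_h^\pi\le2H\gamma+3\rk H^2\gamma\le\veps.\qedhere
\]
\end{proof}

\end{document}
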